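# The precoding rank is a converse for entanglement assisted linear computation over a quantum many-to-one network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ entangled senders who together hold $n$ symbols of a prime field $\mathbb F_p$ and want a receiver to learn $V_1W_1+\dots+V_kW_k$. Every scheme needs $n/2$ qudits per instance. Precoded Sum Box schemes exceed this by at most half of the least rank of $\sum_iV_iP_iV_i^T$ over invertible precoders $P_i$.

We prove that this rank, normalized over many instances, also bounds from below the excess cost of every zero-error scheme with local unitary encoders, up to a factor $O(p^3r^3)$. Here $r\le k$ is the least number of groups into which the senders can be divided so that each group has linearly independent columns. The factor has no other dependence on the number of senders, the matrix dimensions or the number of instances. No stabilizer structure is assumed.

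We give two applications in the same model. For a random matrix of fixed aspect ratio at least two over a fixed prime field, with one column per sender, with high probability every scheme on at most $c\sqrt n$ instances costs at least $(1/2+c)n$, for a constant $c>0$. We also construct pairs of problems with identical subset ranks whose optimal costs differ by a constant fraction of $n$.

## I. Introduction

Entanglement among the senders of a network can lower the cost of computing a linear function, even when the receiver shares none of it. Classically, all $n$ input symbols must be sent, while quantum schemes can sometimes manage with $n/2$ qudits. This paper asks how much more than $n/2$ is needed for a given function.

### A. Motivation and Background

The $N$-Sum Box [2] computes linear maps that satisfy a strong self-orthogonality (SSO) condition. Hu et al. [3] handle other maps by precoding the inputs and cancelling the remaining obstruction with auxiliary qudits. Their cost is $(n+\mathbf{Prob}_2)/2$, where

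$$\mathbf{Prob}_2=\min_{P_1,\dots,P_k\text{ invertible}}\operatorname{rank}\Big(\sum_iV_iP_iV_i^T\Big).$$

Meng and Ramamoorthy [1] improve on this when $n$ is at least twice the output dimension. They replace $\mathbf{Prob}_2$ by a quantity $\mathbf{Prob}_1\le\mathbf{Prob}_2$, and they obtain cost $2n/3$ when the columns contain two disjoint bases. They leave converse bounds as an open direction.

These quantities describe one family of stabilizer schemes. A general scheme may use any entangled state and unitaries that depend nonlinearly on long blocks of inputs, so it has no evident relation to the matrices $V_iP_iV_i^T$. We show that good precoders can nevertheless be extracted from it.

### B. Illustrative Examples

**Example 1.** For the parity of three bits, the only scalar precoder is $1$, so $\mathbf{Prob}_2=1$. On two instances we may use $\mathbb 1,\sigma,\sigma^2$, where $\sigma\in GL_2(\mathbb F_2)$ has order three. These matrices sum to zero. A converse must therefore allow precoding across instances.

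**Example 2.** Consider two problems with four senders, three symbols per sender and six outputs. In $\mathrm{LC}_a$, each pair of senders contributes one sum, and each symbol occurs in one sum. Six 2-Sum Boxes give cost $6=n/2$.

For $\mathrm{LC}_b$, let $v_1,v_2,v_3$ be the standard basis of $\mathbb F_p^3$, let $v_4=-v_1-v_2-v_3$, and put

$$V_i=\begin{bmatrix}v_i&0\\0&H_i\end{bmatrix},$$

where the two columns of $H_i$ span $v_i^\perp$. In both problems, one sender has rank $3$, two have rank $5$, and three or more have rank $6$. No bound in terms of these ranks can separate them. We will show that $\mathrm{LC}_b$ costs more, and that the loss per copy persists when many disjoint copies are coded jointly.

### C. Related Work

Yao and Jafar determined the optimal cost for sums [5] and for all three-sender problems [4]. They ask in [4] whether the SSO condition is a limitation of all protocols or only of the Sum Box. Their converse bounds for general $k$ are linear in the subset ranks. Sun [8] showed that ranks do not determine the capacity in a classical linear computation model.

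Group structure is known in some exact settings. Beckman et al. [7] showed that a localizable ideal measurement in a maximally entangled basis comes from a projective group. George and Doolittle [6] use such groups to construct dense network codes. Here we need structure from schemes whose Hilbert spaces are exponentially larger than the minimum.

We use Gowers's additive-quadruple argument [9] and the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10]. Such tools have previously been applied to testing stabilizer states [11].

### D. Contribution and Organization

For zero-error schemes with unitary encoders, we show that the normalized precoding rank determines the excess over $n/2$ up to a factor $O(p^3r^3)$. Section II gives the model and Section III states the results. Section IV collects preliminaries, and Section V contains the proofs. Section VI compares the results with earlier bounds, and Section VII concludes.

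## II. Problem Formulation

We use the model of [1], [3]. A linear combination problem $\mathrm{LC}=(\mathbb F_p,k,V_1,\dots,V_k)$ consists of a prime $p$ and matrices $V_i\in\mathbb F_p^{m\times m_i}$. Each $V_i$ has full column rank, and $V=[V_1|\cdots|V_k]$ has rank $m$. Alice$_i$ holds $W_i\in\mathbb F_p^{m_i}$, and Bob wants $\sum_iV_iW_i$. Put $n=\sum_im_i$ and $V_J=[V_i]_{i\in J}$. The $L$-instance problem $\mathrm{LC}^{[L]}$ has matrices $V_i\otimes\mathbb 1_L$.

In an *$L$-instance scheme*, the senders share an arbitrary state on $Q_1\cdots Q_k$, where $Q_i$ consists of $\delta_i$ qudits of dimension $p$. Alice$_i$ applies a unitary $U_i(w_i)$, which may depend arbitrarily on her input $w_i\in\mathbb F_p^{m_iL}$, and sends $Q_i$. Bob measures and must be correct with probability one on every input. The cost is $\Gamma=\sum_i\delta_i/L$, and $\Gamma^*$ is its infimum over all $L$ and all schemes. We call $2\Gamma-n$ the *overhead*.

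**Definition 1.** The normalized precoding rank is

$$\mathbf{Prob}_\infty(\mathrm{LC})=\inf_{L\ge1}\frac{\mathbf{Prob}_2(\mathrm{LC}^{[L]})}{L}.$$

The cut-set bound [4, Theorem 1] and the scheme of [3, Theorem 1], applied to $\mathrm{LC}^{[L]}$, give

$$0\le2\Gamma^*-n\le\mathbf{Prob}_\infty(\mathrm{LC}).\tag{1}$$

**Definition 2.** A set $I$ of senders is *independent* if $V_I$ has full column rank. The *covering number* $r$ is the least number of independent sets that partition $[k]$.

The covering number is at most $k$ and is the same for $\mathrm{LC}$ and $\mathrm{LC}^{[L]}$.

## III. Statement of Results

### A. A Converse in Terms of the Precoding Rank

**Theorem 1.** There is an absolute constant $c_0$ such that the following holds for every LC problem over a prime field $\mathbb F_p$ with covering number $r$.

(a) Every zero-error $L$-instance scheme with unitary encoders and cost $\Gamma$ satisfies

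$$\mathbf{Prob}_2(\mathrm{LC}^{[L]})\le c_0p^3r^3\big(L(2\Gamma-n)+k\log_2(2k)\big).$$

(b) Consequently,

$$\frac{\mathbf{Prob}_\infty(\mathrm{LC})}{c_0p^3r^3}\le2\Gamma^*-n\le\mathbf{Prob}_\infty(\mathrm{LC}).$$

**Discussion of Theorem 1.**

**D1. Room for improvement.** For bounded $p$ and $r$, no scheme lowers the overhead of batched precoding by more than a constant factor. This limits the improvements of [1] and any further improvement in the same model. For all $p$ and $r$, and however large $n/m$ is, $\Gamma^*=n/2$ holds exactly when $\mathbf{Prob}_\infty=0$.

**D2. Many senders.** If each sender holds one symbol, the matroid partition theorem [14] gives $r=\max_{J\ne\emptyset}\lceil|J|/\operatorname{rank}V_J\rceil$. In particular, $r=2$ for every such Double-Basis problem of [1] with $k=2m$. For binary problems of this kind, Theorem 1 determines the overhead within an absolute constant factor.

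**D3. Other fields.** A problem over $\mathbb F_{p^e}$ can be viewed over $\mathbb F_p$. This multiplies $n$ and $\Gamma^*$ by $e$ and preserves $r$. Theorem 1 then applies, with precoders that are $\mathbb F_p$-linear.

### B. Overheads That Grow Linearly

**Theorem 2.** Fix a prime $p$ and an integer $R\ge2$. There is $c=c(p,R)>0$ with the following property. Let $k=Rm$, let $V$ be uniform in $\mathbb F_p^{m\times k}$, and give each sender one column. With probability tending to one as $m\to\infty$, every zero-error scheme with unitary encoders on $L\le c\sqrt k$ instances has $\Gamma\ge(1/2+c)k$.

The two-instance scheme of [1, Theorem 1(a)] has overhead at most $m$. For almost all of these problems, that overhead is therefore of the right order among schemes with up to $c\sqrt k$ instances.

The next result places no restriction on the number of instances.

**Theorem 3.** For each prime $p$ there is $c>0$ with the following property. For every $t\ge1$ there are two LC problems over $\mathbb F_p$, with $k=4t$ and $n=12t$, such that $\operatorname{rank}V_J$ is the same in both for every $J$. In the model of Section II, one has $\Gamma^*=n/2$ and the other has $\Gamma^*\ge(1/2+c)n$.

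## IV. Preliminaries

Throughout, $\omega=e^{2\pi\mathrm i/p}$, expectations are uniform, and constants in $O(\cdot)$ are absolute.

### A. Families of Operators

Write $\operatorname{Tr}$ for the usual trace. On complex $d\times d$ matrices, put $\operatorname{tr}=\operatorname{Tr}/d$ and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$, with norm $\|X\|$. A *contraction* has operator norm at most one.

A finite family $\mathcal X$ of matrices defines two linear maps on this inner product space:

$$\Sigma_{\mathcal X}=\sum_{X\in\mathcal X}|X\rangle\langle X|,\qquad\Phi_{\mathcal X}(Z)=\sum_{X\in\mathcal X}XZX^\dagger.$$

Since $\operatorname{Tr}(\Sigma_{\mathcal X}\Phi_{\mathcal Y})=\sum_{X,Y}\operatorname{tr}(X^\dagger YXY^\dagger)$, cyclicity of the trace gives

$$\operatorname{Tr}(\Sigma_{\mathcal X}\Phi_{\mathcal Y})=\overline{\operatorname{Tr}(\Sigma_{\mathcal Y}\Phi_{\mathcal X})}.\tag{2}$$

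### B. Additive Combinatorics

An *additive quadruple* in a set $S$ is a solution of $x_1+x_2=x_3+x_4$ in $S$. We use two known results for nonempty subsets of a finite $\mathbb F_p$-vector space.

- **Balog–Szemerédi–Gowers** [9], [12]. If $S$ has at least $|S|^3/K$ additive quadruples, then some $S'\subseteq S$ satisfies $|S'|\ge(2K)^{-O(1)}|S|$ and $|S'+S'|\le(2K)^{O(1)}|S'|$.
- **Polynomial Freiman–Ruzsa** [10, Theorem 1.1]. If $|S+S|\le K|S|$, then $S$ is covered by $(2K)^{O(p^3)}$ cosets of a subspace of size at most $|S|$.

The following consequence is standard.

**Lemma 1.** There is an absolute constant $c_1$ with the following property. Let $G$ be a finite $\mathbb F_p$-vector space, let $0<\gamma\le1/2$, and let $D\subseteq G$ have size at least $\gamma|G|$. If the graph of $f:D\to G$ has at least $\gamma^8|G|^3$ additive quadruples, then some affine map agrees with $f$ on at least $\gamma^{c_1p^3}|G|$ points.

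### C. Linear Algebra Facts

The next lemma is what allows $r$ to replace $k$. It is an almost-invariant-subspace statement of the kind studied in [13]. Its proof uses the standard device of taking the largest minimizer of a submodular function.

**Lemma 2.** Let $M=(M_{ij})_{i,j\in I}$ be a block matrix over $\mathbb F_p$ with square diagonal blocks. Suppose that $\dim\ker M\le\ell$ and that $\operatorname{rank}M_{J,I\setminus J}\le\ell$ for all $J\subseteq I$. Then there is an invertible block-diagonal matrix $P$ with $\operatorname{rank}(M-P)\le13\ell$.

**Lemma 3.** Fix $0<\beta\le1$, and let $k$ be sufficiently large in terms of $\beta$. Let $B$ be a linear map with domain $\mathbb F_p^k\otimes\mathbb F_p^L$ and rank at least $\beta kL$. Let $X$ be a uniform matrix with $k$ rows and at least $\lfloor\beta k/2\rfloor$ columns. Then $\operatorname{rank}B(X\otimes\mathbb 1_L)\ge\beta^2kL/10$, except with probability at most $Lp^{-\beta^2k^2/20}$.

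The three lemmas are proved in the Appendix.

## V. Proofs of Results

For Theorem 1(a), replace $\mathrm{LC}$ by $\mathrm{LC}^{[L]}$, so that $L=1$. Put $\eta=2\sum_i\delta_i-n$. Fix a partition of the senders into $r$ independent sets, called *groups*.

Let $G_i=\mathbb F_p^{m_i}$ and $d_i=p^{\delta_i}$. A subscript $J\subseteq[k]$ denotes the product or tensor product over $i\in J$, and is omitted when $J=[k]$. The letter $I$ denotes a group unless stated otherwise.

The proof passes through the following classical object.

**Definition 3.** An *$\varepsilon$-system* is a collection of functions $\mu_i:G_i\times G_i\to[0,1]$ whose products $\mu_J$ satisfy three conditions.

- **(S1)** All row sums and column sums of each $\mu_J$ are at most one.
- **(S2)** For all $J$ and $\xi,\xi'\in G_J$,
$$\sum_e\omega^{\xi'\cdot e}\mu_J(\xi,e)=\sum_e\omega^{-\xi\cdot e}\mu_J(\xi',e).$$
- **(S3)** $\displaystyle\mathbb E_{s\in\mathbb F_p^m}\sum_{c\in\ker V}\mu(V^Ts,c)\ge\varepsilon$.

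For example, let $P_i$ be invertible and skew-symmetric, and let $\mu_i(\xi,e)$ indicate $e=P_i\xi$. Then (S1) and (S2) hold, and the left side of (S3) is $p^{-\operatorname{rank}\sum_iV_iP_iV_i^T}$. Thus a system is a randomized relaxation of a precoder.

### A. From a Quantum Scheme to a System

**Proposition 1.** The scheme yields an $\varepsilon$-system with

$$\log_p(1/\varepsilon)=O\big(r^2(\eta+k\log_2(2k))\big).$$

In a Sum Box, the Fourier coefficients of Bob's measurement are products of local operators, and their commutation is the SSO condition. The proof recovers a weak form of this for a general scheme.

*Proof.* **Step 1: truncation.** Let $\psi$ be a unit eigenvector of the shared state with nonzero eigenvalue, and let $\rho_J$ be its marginals. The scheme is still correct on $\psi$. Hence the spaces $\operatorname{span}\{U(w)\psi:Vw=y\}$ are mutually orthogonal. Let $\Lambda_y$ be their projectors.

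If $I$ is any independent set, changing only its inputs changes the output. Therefore the matrices

$$E_I(a)=\sqrt{d_I}\,U_I(a)\rho_I^{1/2},\qquad a\in G_I,$$

are orthonormal. For singletons this gives $|G_i|\le d_i^2$. Since $d^2/|G|=p^\eta$, we get

$$1\le d_J^2/|G_J|\le p^\eta\qquad\text{for all }J.\tag{3}$$

Set $\theta=1/(16k)$. Let $\Pi_i$ project onto the eigenspaces of $\rho_i$ with eigenvalue at least $\theta/d_i$. Then $\|(\mathbb 1-\Pi_i)\psi\|^2\le\theta$. Define the contractions

$$A_i(a)=\sqrt\theta\,U_i(a)\Pi_i.$$

Each is $E_i(a)$ multiplied on the right by the same contraction $\sqrt{\theta/d_i}\,\rho_i^{-1/2}\Pi_i$. So the map $(x_a)\mapsto\sum_ax_aA_i(a)$ has norm at most one. Taking tensor products and adjoints gives, for every $J$,

$$\Big\|\sum_ax_aA_J(a)\Big\|^2\le\sum_a|x_a|^2,\qquad\sum_a|\langle A_J(a),Z\rangle|^2\le\|Z\|^2.\tag{4}$$

Set $\tau=16rp^\eta$. For each group $I$, let $F_I$ project onto the eigenspaces of $\rho_I$ with eigenvalue greater than $\tau/d_I$. The orthogonal projection $Z\mapsto ZF_I$ has rank at most $d_I^2/\tau$. It maps each $E_I(a)$ to a matrix of squared norm $\operatorname{Tr}(\rho_IF_I)$. Summing over $a$ and using (3),

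$$\|F_I\psi\|^2\le\frac{d_I^2}{\tau|G_I|}\le\frac1{16r}.$$

Put $\phi=\bigotimes_I(\mathbb 1-F_I)\psi$. Its marginal on each group is at most $(\tau/d_I)\mathbb 1$. The union bound for commuting projectors gives $\|\psi-\phi\|\le1/4$ and $\|\psi-\Pi\psi\|\le1/4$. Thus $\|\psi-\Pi\phi\|\le1/2$, and

$$\|\Lambda_{Vw}A(w)\phi\|^2\ge\theta^k/4\qquad\text{for all }w.\tag{5}$$

**Step 2: the functions $\mu_i$.** For $\xi,e\in G_J$, define maps on the matrices on $Q_J$ by

$$\mathcal A_J(\xi)(Z)=\frac1{d_J^2}\sum_a\omega^{\xi\cdot a}A_J(a)ZA_J(a)^\dagger,$$

$$\Sigma_J(\xi)=\mathcal A_J(\xi)\mathcal A_J(\xi)^*,$$

$$\Xi_J(e)=\frac1{d_J^2}\sum_b\big|A_J(b+e)A_J(b)^\dagger\big\rangle\big\langle A_J(b+e)A_J(b)^\dagger\big|.$$

The last two are positive semidefinite, and all three are tensor products over $i\in J$. Hence

$$\mu_J(\xi,e)=\operatorname{Tr}\big(\Sigma_J(\xi)\,\Xi_J(e)\big)$$

is nonnegative and equals $\prod_{i\in J}\mu_i(\xi_i,e_i)$.

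By (3), (4) and the contractivity of $A_J(a)$,

$$\operatorname{Tr}\Sigma_J(\xi)\le\frac1{d_J^2}\sum_{a,b}|\langle A_J(a),A_J(b)\rangle|^2\le1,\qquad\operatorname{Tr}\Xi_J(e)\le1,$$

$$\sum_e\langle Z,\Xi_J(e)Z\rangle=\frac1{d_J^2}\sum_{a,b}|\langle A_J(a),ZA_J(b)\rangle|^2\le\|Z\|^2,\tag{6}$$

$$\sum_\xi\langle Z,\Sigma_J(\xi)Z\rangle=\frac{|G_J|}{d_J^4}\sum_a\|A_J(a)^\dagger ZA_J(a)\|^2\le\|Z\|^2.$$

These four bounds prove (S1).

Let $\mathcal B_J(\xi)$ be the family $\{\mathcal A_J(\xi)(E)\}$, where $E$ runs over the orthonormal basis $\{\sqrt{d_J}\,|x\rangle\langle x'|\}$. Expanding and using $\sum_EEYE^\dagger=d_J^2\operatorname{tr}(Y)\mathbb 1$ gives

$$\Sigma_{\mathcal B_J(\xi)}=\Sigma_J(\xi),\qquad\Phi_{\mathcal B_J(\xi)}=\sum_e\omega^{\xi\cdot e}\,\Xi_J(e).\tag{7}$$

Applying (2) to $\mathcal B_J(\xi)$ and $\mathcal B_J(\xi')$ proves (S2).

Let $\mathcal Y$ be the concatenation of the families $p^{-m/2}\mathcal B(V^Ts)$ over $s\in\mathbb F_p^m$. By (7),

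$$\Sigma_{\mathcal Y}=\mathbb E_s\Sigma(V^Ts),\qquad\Phi_{\mathcal Y}=\sum_{c\in\ker V}\Xi(c).$$

So $0\le\Phi_{\mathcal Y}\le\mathrm{id}$ by (6). The left side of (S3) is $\operatorname{Tr}(\Sigma_{\mathcal Y}\Phi_{\mathcal Y})$, and it remains to bound this from below.

**Step 3: using Bob's measurement.** Define

$$B_y=\frac1d\sum_{w:Vw=y}A(w)|\phi\rangle\langle\phi|A(w)^\dagger,\qquad X_s=\sum_y\omega^{s\cdot y}B_y.$$

The second inequality in (4), with $Z=|v\rangle\langle\phi|$ for unit vectors $v$, gives $\sum_yB_y\le\mathbb 1$. Since $B_y\ge0$, each $X_s$ is a contraction.

Let $\mathcal X=\{p^{-m/2}X_s\}_s$. Then $\Phi_{\mathcal X}(Z)=\sum_yB_yZB_y$. This map is positive semidefinite and is an average of contractions, so $0\le\Phi_{\mathcal X}\le\mathrm{id}$.

By (5),

$$\sum_y\operatorname{tr}(\Lambda_yB_y)\ge\varepsilon_0:=p^{-\eta}\theta^k/4.$$

Since $\sum_y\operatorname{tr}\Lambda_y\le1$, Hölder's inequality gives $\sum_y\operatorname{tr}B_y^4\ge\varepsilon_0^4$. Every term $\operatorname{tr}(B_yB_{y'}B_yB_{y'})$ is nonnegative. Hence

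$$\operatorname{Tr}(\Sigma_{\mathcal X}\Phi_{\mathcal X})=\sum_{y,y'}\operatorname{tr}(B_yB_{y'}B_yB_{y'})\ge\varepsilon_0^4.\tag{8}$$

**Step 4: replacing $\mathcal X$ by $\mathcal Y$.** We claim that for every map $0\le\Phi\le\mathrm{id}$ and every $\alpha>0$,

$$\operatorname{Tr}(\Sigma_{\mathcal X}\Phi)\ge\alpha\quad\Longrightarrow\quad\operatorname{Tr}(\Sigma_{\mathcal Y}\Phi)\ge\Big(\frac{\alpha}{4r\tau}\Big)^{r+1}.\tag{9}$$

Fix $s$, put $\xi=V^Ts$, and let $I$ be a group with complement $J$. Then

$$X_s=(\mathcal A_I(\xi_I)\otimes\mathrm{id})D,\qquad D=(\mathrm{id}\otimes\mathcal A_J(\xi_J))\big(d\,|\phi\rangle\langle\phi|\big).$$

We first show that $\|D\|^2\le\tau$. Let $z$ be a unit vector in $Q_J$, and let $z'$ and $v$ run over orthonormal bases. By (4) and (3),

$$\begin{aligned}\sum_{z'}\big\|d_J\mathcal A_J(\xi_J)(|z\rangle\langle z'|)\big\|^2&=\frac1{d_J^2}\sum_v\Big\|\sum_a\omega^{\xi_J\cdot a}\langle v|A_J(a)|z\rangle A_J(a)^\dagger\Big\|^2\\&\le\frac1{d_J^2}\sum_{a,v}|\langle v|A_J(a)|z\rangle|^2\le1.\end{aligned}$$

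Take a Schmidt decomposition $\phi=\sum_x\sqrt{\lambda_x}\,|x\rangle|z_x\rangle$ across $I$ and $J$. We have $\lambda_x\le\tau/d_I$ and $\sum_x\lambda_x\le1$. Therefore

$$\|D\|^2=\sum_{x,x'}d_I\lambda_x\lambda_{x'}\big\|d_J\mathcal A_J(\xi_J)(|z_x\rangle\langle z_{x'}|)\big\|^2\le\tau.$$

For $t>0$, let $\mathsf P_I$ be the spectral projector of $\Sigma_I(\xi_I)$ for eigenvalues at least $t$. The map $(\mathrm{id}-\mathsf P_I)\mathcal A_I(\xi_I)$ has norm at most $\sqrt t$. Thus $\|(\mathrm{id}-\mathsf P_I)X_s\|^2\le t\tau$.

Put $X_s'=(\bigotimes_I\mathsf P_I)X_s$. The projectors commute and $\|X_s'\|\le1$, so

$$\|X_s-X_s'\|^2\le rt\tau,\qquad|X_s'\rangle\langle X_s'|\le\bigotimes_I\mathsf P_I\le t^{-r}\Sigma(\xi).$$

It follows that

$$\langle X_s,\Phi X_s\rangle\le2rt\tau+2t^{-r}\operatorname{Tr}\big(\Sigma(V^Ts)\Phi\big).$$

Averaging over $s$ with $t=\alpha/(4r\tau)$ proves (9).

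**Step 5: two replacements.** Apply (9) to (8), with $\Phi=\Phi_{\mathcal X}$. This gives

$$\operatorname{Tr}(\Sigma_{\mathcal Y}\Phi_{\mathcal X})\ge\varepsilon_1:=\big(\varepsilon_0^4/(4r\tau)\big)^{r+1}.$$

By (2), $\operatorname{Tr}(\Sigma_{\mathcal X}\Phi_{\mathcal Y})\ge\varepsilon_1$ as well. Apply (9) again, now with $\Phi=\Phi_{\mathcal Y}$, to get

$$\operatorname{Tr}(\Sigma_{\mathcal Y}\Phi_{\mathcal Y})\ge\varepsilon:=\big(\varepsilon_1/(4r\tau)\big)^{r+1}.$$

This is (S3), and $\varepsilon$ has the stated size. ∎

### B. From a System to Precoders

**Proposition 2.** If an $\varepsilon$-system exists with $\varepsilon>0$, then

$$\mathbf{Prob}_2(\mathrm{LC})=O\big(p^3r\log_p(3r/\varepsilon)\big).$$

*Proof.* Put $\gamma=\varepsilon/(3r)$ and $\ell=(c_1p^3+1)\log_p(1/\gamma)$. For a group $I$, call a pair $(\xi,e)$ *heavy* if $\mu_I(\xi,e)\ge\gamma$. By (S1), there are at most $|G_I|/\gamma$ heavy pairs.

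**Step 1: covering heavy pairs by affine maps.** Suppose that $D\subseteq G_I$ has density at least $\gamma$ and that $(\xi,f(\xi))$ is heavy for all $\xi\in D$. Define

$$h(\xi',e)=\mathbb E_\xi\,1_D(\xi)\,\omega^{-\xi'\cdot f(\xi)-\xi\cdot e}.$$

Fourier inversion and (S2) give

$$\gamma^2\le\mathbb E_\xi1_D(\xi)\mu_I(\xi,f(\xi))=\mathbb E_{\xi'}\sum_e\mu_I(\xi',e)h(\xi',e).$$

By (S1) and Hölder's inequality, $\gamma^8\le\mathbb E_{\xi'}\sum_e|h(\xi',e)|^4$. The right side is the number of additive quadruples in the graph of $f$, divided by $|G_I|^3$. Lemma 1 now gives an affine map whose graph contains at least $\gamma^{c_1p^3}|G_I|$ of the chosen pairs.

Apply this repeatedly to the uncovered heavy pairs, as long as their first coordinates have density at least $\gamma$. We obtain a list of at most $p^\ell$ affine maps. Their graphs cover every heavy pair whose first coordinate lies outside an exceptional set of density less than $\gamma$. Each listed map $f$ satisfies

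$$\mathbb E_\xi\,\mu_I(\xi,f(\xi))\ge p^{-\ell}.\tag{10}$$

**Step 2: the obstruction has low rank.** Since $I$ is independent, a vector $c\in\ker V$ is determined by its coordinates outside $I$. By (S1), the terms of (S3) for which $(V_I^Ts,c_I)$ is not heavy therefore contribute at most $\gamma$.

The inner sum in (S3) is at most one. So for at least a fraction $\varepsilon-r\gamma=2r\gamma$ of all $s$, some $c\in\ker V$ gives a heavy pair in every group.

Each $V_I^Ts$ is uniform on $G_I$, again by independence. Removing the exceptional sets leaves at least a fraction $\gamma$ of all $s$. By the pigeonhole principle, there are listed maps $f_I(\xi)=M_I\xi+b_I$ such that

$$\Pr_s\Big[\sum_IV_If_I(V_I^Ts)=0\Big]\ge\gamma p^{-r\ell}\ge p^{-(r+1)\ell}.$$

The event is an affine system of equations in $s$. Hence

$$\operatorname{rank}\sum_IV_IM_IV_I^T\le(r+1)\ell.\tag{11}$$

**Step 3: making the maps local and invertible.** The column sums in (S1) give $\sum_\xi\mu_I(\xi,f_I(\xi))\le|\operatorname{im}f_I|$. With (10), this yields $\dim\ker M_I\le\ell$.

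Let $J\subseteq I$ and let $u=\operatorname{rank}(M_I)_{J,I\setminus J}$. For fixed $\xi_J$ and uniform $\xi_{I\setminus J}$, the vector $f_I(\xi)_J$ is uniform on a set of size $p^u$. The row sums in (S1) give

$$\mathbb E_\xi\mu_I(\xi,f_I(\xi))\le\mathbb E_\xi\mu_J(\xi_J,f_I(\xi)_J)\le p^{-u}.$$

Thus $u\le\ell$ by (10). Lemma 2 supplies invertible matrices $P_i$, $i\in I$, whose direct sum differs from $M_I$ by a matrix of rank at most $13\ell$. Together with (11),

$$\operatorname{rank}\sum_iV_iP_iV_i^T\le(14r+1)\ell.\qquad∎$$

### C. Proof of Theorem 1

Propositions 1 and 2 give part (a). For part (b), apply (a) to $t$ independent repetitions of a scheme of cost $\Gamma$. Dividing by $tL$ gives

$$\mathbf{Prob}_\infty(\mathrm{LC})\le c_0p^3r^3\Big(2\Gamma-n+\frac{k\log_2(2k)}{tL}\Big).$$

Let $t\to\infty$ and take the infimum over schemes. The upper bound on the overhead is (1). ∎

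### D. Proof of Theorem 2

For large $m$, divide the columns into at most $3R$ groups of size at most $\lfloor m/2\rfloor$. Each group is dependent with probability at most $p^{-m/2}$. Hence, with probability tending to one, $V$ satisfies the rank assumptions of Section II and has $r\le3R$.

Put $\beta_0=1/R$, $\beta_1=\beta_0^2/10$ and $\beta_2=\beta_1^2/10$. Let $X_1^T$ and $X_2^T$ be disjoint sets of $\lfloor m/2\rfloor$ rows of $V$. Fix $P=\operatorname{diag}(P_1,\dots,P_k)$ with $P_i\in GL_L(\mathbb F_p)$.

Apply Lemma 3 to $P$ and $X_1$, and then to $(P(X_1\otimes\mathbb 1_L))^T$ and $X_2$. Except with probability $2Lp^{-\beta_1^2k^2/20}$,

$$\operatorname{rank}\big((X_2\otimes\mathbb 1_L)^TP(X_1\otimes\mathbb 1_L)\big)\ge\beta_2kL.$$

This matrix is a submatrix of $(V\otimes\mathbb 1_L)P(V\otimes\mathbb 1_L)^T$.

There are at most $p^{kL^2}$ choices of $P$. Set $L_0=\beta_1\sqrt k/5$. A union bound shows that, with probability tending to one,

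$$\mathbf{Prob}_2(\mathrm{LC}^{[L]})\ge\beta_2kL\qquad\text{for every }L\le L_0.$$

A scheme with $L\le L_0$ can be repeated until $L_0/2\le L\le L_0$, without changing its cost. Theorem 1(a) then gives

$$\frac{2\Gamma-k}{k}\ge\frac{\beta_2}{27c_0p^3R^3}-\frac{2\log_2(2k)}{L_0}.$$

The last term tends to zero. ∎

### E. Proof of Theorem 3

Take $t$ copies of each problem in Example 2, with disjoint senders and disjoint outputs. The two resulting problems have the same subset ranks, and the first has cost $n/2$.

Consider $L$ instances of one copy of $\mathrm{LC}_b$, with invertible precoders $P_i$. Let $u$ be the rank of

$$\sum_i(V_i\otimes\mathbb 1_L)P_i(V_i\otimes\mathbb 1_L)^T.$$

Let $Y_i$ consist of the first $L$ rows of $P_i(V_i\otimes\mathbb 1_L)^T$. It has full row rank. The first three block rows of the displayed matrix are $Y_1-Y_4$, $Y_2-Y_4$ and $Y_3-Y_4$, so each has rank at most $u$.

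If $3u<L$, some nonzero row vector $x$ satisfies $xY_1=\dots=xY_4\ne0$. The transpose of this common vector lies in all four column spaces of the matrices $V_i\otimes\mathbb 1_L$. These spaces have zero intersection, because $\bigcap_i\langle v_i\rangle=0$ and $\bigcap_iv_i^\perp=0$. Hence $u\ge L/3$.

For $t$ disjoint copies the obstruction matrix is block diagonal, so $\mathbf{Prob}_\infty\ge t/3$. Grouping the $i$-th senders of all copies shows that $r\le4$. Theorem 1(b) gives

$$2\Gamma^*-n\ge\frac{t}{192c_0p^3}.$$

Since $n=12t$, the claim follows. ∎

## VI. Comparison with Prior Work

| Result | Range | Statement about the optimal overhead |
|---|---|---|
| Hu et al. [3] | All LC problems | At most $\mathbf{Prob}_2$ |
| Meng–Ramamoorthy [1] | $n\ge2m$ | At most $\mathbf{Prob}_1$; at most $n/3$ for Double-Basis problems |
| Yao–Jafar [4] | All LC problems | Lower bounds from subset ranks; exact for $k=3$ |
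| Theorem 1 | All LC problems, viewed over $\mathbb F_p$ | At least $\mathbf{Prob}_\infty/(c_0p^3r^3)$ |

The bounds of [4] have sharp constants for three senders and allow general channels as encoders. Theorem 1 is restricted to unitary encoders and has a large constant. In return, it matches an achievable overhead up to a factor depending only on $p$ and $r$. Theorem 3 shows that no converse depending only on subset ranks can do this, even for four senders.

## VII. Conclusions and Future Work

The SSO obstruction limits all zero-error schemes with unitary encoders. After normalization over instances, its least rank determines the optimal overhead within a factor $O(p^3r^3)$.

Three questions are left open by the argument. First, can the dependence on $r$ be removed? Second, does the converse hold with vanishing error or with general local channels? Our proof of (4) uses exact orthogonality and unitarity. Third, can the restriction on $L$ in Theorem 2 be dropped? By Theorem 1, this is now a question of linear algebra: whether $\mathbf{Prob}_\infty$ grows linearly in $k$ for a random matrix.

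## Appendix: Proofs for the Preliminaries

### A. Proof of Lemma 1

The graph of $f$ has between $\gamma|G|$ and $|G|$ points. The two results quoted in Section IV-B give a subspace $H\le G\times G$ with $|H|\le|G|$, one of whose cosets contains at least $\gamma'|G|$ graph points, where $\gamma'=\gamma^{O(p^3)}$.

These points have distinct first coordinates. So the first projection of $H$ has size at least $\gamma'|G|$, and its kernel has size at most $1/\gamma'$. The coset is therefore covered by at most $1/\gamma'$ translates of the graph of a linear map $G\to G$. One translate contains at least $\gamma'^2|G|$ of the points. ∎

### B. Proof of Lemma 2

Let $M$ have size $\nu\times\nu$. For odd $p$, put $\mathbb F=\mathbb F_p$ and $Z=\{\pm1\}$. For $p=2$, put $\mathbb F=\mathbb F_4$ and $Z=\mathbb F_4^\times$. The group $Z^I$ acts on $\mathbb F^\nu\oplus\mathbb F^\nu$ by multiplying block $i$ of both summands by $g_i$.

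Let $S$ be the graph of $M$. For subspaces, define

$$\operatorname{dist}(W,W')=\dim W+\dim W'-2\dim(W\cap W').$$

An element $g$ divides $I$ into at most three level sets $J$. The rows of $M-gMg^{-1}$ in such a set are obtained from $M_{J,I\setminus J}$ by scaling columns and inserting zero columns. Hence

$$\operatorname{dist}(S,gS)=2\operatorname{rank}(M-gMg^{-1})\le6\ell.$$

Put $h(W)=\mathbb E_g\operatorname{dist}(W,gS)$. Since $W\mapsto\dim(W\cap gS)$ is supermodular,

$$h(W_1+W_2)+h(W_1\cap W_2)\le h(W_1)+h(W_2).$$

Thus the sum of two minimizers is a minimizer, and there is a unique largest minimizer $W$. It is invariant under $Z^I$, because $h$ is. Consequently

$$\operatorname{dist}(W,S)=h(W)\le h(S)\le6\ell.$$

Invariance under scaling a single block also shows that $W=\bigoplus_iW_i$, with $W_i$ supported on block $i$.

When $p=2$, entrywise squaring permutes the spaces $gS$ and therefore fixes $W$. The reduced row echelon basis of $W$ then has entries in $\mathbb F_2$. So in all cases we may continue over $\mathbb F_p$.

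Let $a$ and $b$ be the codimensions of $W\cap S$ in $W$ and in $S$. Then $a+b\le6\ell$, and

$$\dim\big(W\cap(0\oplus\mathbb F_p^\nu)\big)\le a,\qquad\dim\big(W\cap(\mathbb F_p^\nu\oplus0)\big)\le a+\ell.$$

In each $W_i$, choose a complement to the sum of its intersections with these two axes. This complement is the graph of a bijection between subspaces, which extends to an invertible matrix $P_i$.

The graph of $P=\bigoplus_iP_i$ then contains a subspace of $W$ of codimension at most $2a+\ell$. It therefore meets $S$ in dimension at least $\nu-b-2a-\ell$. Hence $\operatorname{rank}(M-P)\le b+2a+\ell\le13\ell$. ∎

### C. Proof of Lemma 3

Let $B_j(x)=B(x\otimes e_j)$, and let $\bar B_j$ be $B_j$ modulo the images of $B_1,\dots,B_{j-1}$. Then

$$\operatorname{rank}B=\sum_j\operatorname{rank}\bar B_j,\qquad\operatorname{rank}B(X\otimes\mathbb 1_L)\ge\sum_j\operatorname{rank}(\bar B_jX).$$

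Each $\bar B_j$ has rank at most $k$, so at least $\beta L/2$ of them have rank at least $u=\lfloor\beta k/2\rfloor$. For each such $j$, in a suitable basis, $\bar B_jX$ contains a uniform $u\times u$ matrix.

If that matrix has rank at most $u/2$, some $\lfloor u/2\rfloor$ of its columns span the others. This has probability at most $2^up^{-u^2/4}$. By a union bound, the rank of $B(X\otimes\mathbb 1_L)$ is at least $\beta Lu/4$, except with probability $L2^up^{-u^2/4}$. The stated bounds follow for large $k$. ∎

## References

[1] R. Meng and A. Ramamoorthy, "Precoding-based protocols for entanglement assisted linear computation over a quantum many-to-one network," arXiv:2607.13756, 2026.

[2] M. Allaix, Y. Lu, Y. Yao, T. Pllaha, C. Hollanti and S. A. Jafar, "$N$-Sum Box: An abstraction for linear computation over many-to-one quantum networks," arXiv:2304.07561.

[3] L. Hu, M. Nomeir, A. Aytekin, Y. Shi, S. Ulukus and S. Guha, "Entanglement-assisted coding for arbitrary linear computations over a quantum MAC," arXiv:2501.16296, 2025.

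[4] Y. Yao and S. A. Jafar, "On the capacity of vector linear computation over a noiseless quantum multiple access channel with entangled transmitters," arXiv:2407.01498.

[5] Y. Yao and S. A. Jafar, "The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements," *IEEE Trans. Inf. Theory*, vol. 70, no. 9, pp. 6350–6370, 2024.

[6] I. George and B. Doolittle, "Communication advantages from quantum dense network coding," arXiv:2607.08133, 2026.

[7] D. Beckman, D. Gottesman, M. A. Nielsen and J. Preskill, "Causal and localizable quantum operations," arXiv:quant-ph/0102043, 2001.

[8] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[9] W. T. Gowers, "A new proof of Szemerédi's theorem for arithmetic progressions of length four," *Geom. Funct. Anal.*, vol. 8, pp. 529–551, 1998.

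[10] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[11] S. Arunachalam and A. Dutt, "Polynomial-time tolerant testing stabilizer states," in *Proc. ACM STOC*, 2025.

[12] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006, Section 2.5.

[13] D. Kazhdan and A. Polishchuk, "Almost invariant subspaces and operators," arXiv preprint, 2021.

[14] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards B*, vol. 69, pp. 67–72, 1965.
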